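\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{An Optimal Online Algorithm for Batch Scheduling with Any Number
of Agents and Agent-dependent Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online scheduling for arbitrarily many agents whose jobs arrive over
time. The objective is $\sum_k w_kC_{\max}^k$, the sum of the agents' makespans
under arbitrary positive weights. We first consider an unbounded batch machine
on which different agents cannot share a batch and all jobs of an agent have the
same processing time. We give a polynomial-time $3$-competitive algorithm and
prove that no deterministic algorithm does better. The optimal deterministic
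ratio remains $3$ on any number of identical batch machines, provided that the
job families are known in advance and each receives a job. Finally, we give a
$5$-competitive algorithm for arbitrary processing times that needs no advance
information and applies to unrelated machines, shops and batch machines. The
last two algorithms solve offline subproblems exactly.
\end{abstract}

\section{Introduction}

In multi-agent scheduling, several users share the same machines, and each cares
only about its own jobs. The subject goes back to Baker and Smith~\cite{BS} and
Agnetis et al.~\cite{AMPP}, and is surveyed in~\cite{book}. One of its standard
formulations is the \textbf{linear combination model}, which minimizes a
weighted sum of the agents' criteria.

When the criteria are makespans and jobs arrive online, the scheduler cannot
tell whether an agent has submitted its last job. Ding and Sun~\cite{DS} studied
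two agents on an ordinary single machine with objective
$C_{\max}^A+\theta C_{\max}^B$, and proved a lower bound of
$1+\frac{\theta}{1+\theta}$. Liu, Zhao and Lu~\cite{LZL} recently attained this
bound for $1\le\theta\le\frac{1+\sqrt5}{2}$ and asked about multi-machine
environments. Their analysis enumerates the ways in which the last blocks of two
agents can interleave, and does not suggest an algorithm for many agents.

Two extreme cases are better understood. For a single agent, Shmoys, Wein and
Williamson~\cite{SWW} turn an exact offline makespan algorithm into a
$2$-competitive online one. If every agent has one job, the objective is total
weighted completion time. The optimal deterministic ratio on a single machine is
then $2$~\cite{AP}. On unrelated machines, Bienkowski, Kraska and Liu~\cite{BKL}
obtained ratio $3$, improving the ratio $4$ of Hall et al.~\cite{HSSW}. In that
case the cost of an agent is settled as soon as it is served. In our problem, a
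later release can cancel the benefit of all earlier service. A related
uncertainty appears in the preemptive flow-time model of~\cite{LSSS}.

This difficulty is especially sharp on a batch machine. An offline scheduler can
serve all jobs of an agent together, so any earlier batch is wasted time. We use
the classical model of incompatible job families~\cite{Uzsoy}, in which the
processing time of a batch depends on its family. Two-agent batch scheduling has
been studied offline~\cite{LY,FCLF}, and incompatible families have been studied
online for the overall makespan~\cite{FCNY}.

\medskip\noindent\textbf{Our contribution.}
All of the following results hold for any number of agents and any positive
weights.
\begin{itemize}
\item Consider one unbounded batch machine, where each agent forms one family
with a common processing time. The \textbf{optimal deterministic competitive
ratio is exactly $3$} (Theorems~\ref{t:main} and~\ref{t:lower}). The algorithm
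runs in polynomial time and learns of an agent only when its first job arrives.
\item The optimal deterministic ratio is also $3$ on $m$ identical unbounded
batch machines, for every $m$, if the families are known in advance and each
receives at least one job (Theorem~\ref{t:parallel}). Here an agent may own
several families.
\item Ratio $5$ is achievable, with arbitrary processing times and no advance
information, in every environment in which schedules can be restricted and
concatenated (Theorem~\ref{t:general}). This includes ordinary unrelated
machines and job shops. By our lower bound, no deterministic guarantee for this
whole class can be below $3$.
\end{itemize}
The algorithms for the last two results need not run in polynomial time.

Section~2 defines the problem. Section~3 describes the algorithm, and Section~4
proves that it is optimal. Section~5 treats multi-machine environments, and
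Section~6 lists open questions.

\section{Problem formulation and definitions}

\subsection{Problem formulation}

There are $K$ agents and one batch machine. Agent $k$ has a weight $w_k>0$, a
processing time $p_k>0$, and a finite nonempty set of jobs with nonnegative
release dates. A \textbf{batch} is a nonempty set of released jobs of one agent
$k$. It occupies the machine for $p_k$ time units without interruption, and its
jobs complete together. The makespan $C_{\max}^k$ is the completion time of the
last batch of agent $k$. We minimize
\[
Z=\sum_{k=1}^K w_kC_{\max}^k .
\]
Each job is revealed at its release date, and $w_k$ and $p_k$ are revealed with
the first job of agent $k$. The algorithm is told neither $K$ nor whether a job
is the last one of its agent. It is $\rho$-competitive if its objective value is
at most $\rho$ times the offline optimum on every instance.

\subsection{Definitions and notations}

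Number the agents so that
\begin{equation}\label{e:order}
w_1/p_1\ge w_2/p_2\ge\dots\ge w_K/p_K ,
\end{equation}
breaking ties by the order in which they are revealed. The algorithm uses only
the relative order of the agents revealed so far.
\begin{itemize}
\item $a_k$ and $r_k$ are the first and last release dates of agent $k$. The
agent is \textbf{known} from time $a_k$ on.
\item $P(X)=\sum_{k\in X}p_k$ for a set $X$ of agents.
\item An agent is \textbf{ready} if it has a released job that has not been
started, and none of its batches is in process.
\item $H_k(t)$ consists of the agents $i\le k$ known at time $t$, together with
the agent whose batch is in process, if there is one.
\item A known agent $k$ is \textbf{admissible} at time $t$ if $P(H_k(t))\le t$.
\end{itemize}
We write $z^+=\max\{z,0\}$, and $|I|$ for the total length of a union $I$ of
intervals.

\section{An online algorithm}

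Always serving the ready agent of smallest index would let a light agent with
frequent releases starve the others. Serving all agents in turn would let a long
batch delay a much heavier agent. Algorithm AQ (Admission and Queue) uses the
order~\eqref{e:order} only to decide who may wait for the machine. Those who
wait are served on a first-come, first-served basis.

A \textbf{decision point} is a time at which a job is released, a batch
completes, or an agent becomes admissible.

\medskip\noindent\textbf{Algorithm AQ.}
Start with an empty queue. At each decision point, do the following.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Record the releases and the completion that occur at this time.
\item Remove every inadmissible agent from the queue.
\item Append to the queue, in increasing order of index, all ready and
admissible agents that are not in it.
\item If the machine is idle and the queue is nonempty, remove the first agent
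and start a batch containing all its released, unstarted jobs.
\end{enumerate}

An agent removed in Step~2 loses its place. An agent can become inadmissible
only when a new agent is revealed, and all known agents are admissible after
time $\sum_kp_k$. Hence AQ completes every job, and it does so with polynomially
many decision points.

\section{Competitive analysis}

Let $\sigma$ be the schedule of AQ and let $\pi$ be an optimal offline schedule.
Write $C_k=C_{\max}^k(\sigma)$ and $x_k=C_{\max}^k(\pi)$. The \textbf{slot} of
agent $k$ is the interval $I_k=[x_k-p_k,x_k)$ occupied by its last batch in
$\pi$. The slots are pairwise disjoint, and $x_k-p_k\ge r_k\ge a_k$.

A batch of $\sigma$ is \textbf{entered} when its agent is appended to the queue
for the last time before the batch starts. The last batch of an agent is
\textbf{final}, and its other batches are \textbf{premature}. Let $\tau_k$ be
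the entry time of the final batch of agent $k$.

\begin{observation}\label{o:queue}
If an agent is admissible, then so is every known agent of smaller index. After
Step~3, and between decision points, the queue contains exactly the ready and
admissible agents. Batches start in the order in which they are entered.
\end{observation}

The first statement holds because the sets $H_k(t)$ are nested. For the second,
note that starting a batch of an admissible agent $b$ does not affect
admissibility. The sets $H_k(t)$ with $k\ge b$ do not change, and those with
$k<b$ remain inside $H_b(t)$. The third statement is the queue discipline.

\begin{observation}\label{o:premature}
Every premature batch of agent $k$ starts before $r_k$, and hence before $I_k$
begins. If the final batch of $k$ starts after $x_k$, then $k$ is ready from
$x_k$ until that batch starts.
\end{observation}

Indeed, a batch started at or after $r_k$ takes all remaining jobs of $k$. Thus
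every premature batch ends before $r_k+p_k\le x_k$.

\begin{observation}\label{o:window}
The machine is busy throughout $[\tau_k,C_k)$. The batches processed in this
interval belong to distinct agents, and all were entered by time $\tau_k$.
\end{observation}

To see this, consider the moment at which the final batch of $k$ is entered.
Only the batch then in process, and one batch of each agent then ahead of $k$,
can still run before it. The agent in process is not in the queue.

\begin{lemma}\label{l:overtake}
If a batch of an agent $b>k$ starts before the final batch of $k$, then its
entry time $s$ satisfies $s<x_k$.
\end{lemma}

\begin{proof}
Suppose that $s\ge x_k$. From time $s$ until the batch starts, $b$ stays in the
queue and is therefore admissible. By Observations~\ref{o:queue}
and~\ref{o:premature}, agent $k$ is admissible and ready throughout this period.
After Step~3 at time $s$, it is ahead of $b$, and it is not removed in Step~2.
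Thus $b$ cannot reach the front of the queue before the final batch of $k$
starts, a contradiction.
\end{proof}

We now compare $\sigma$ and $\pi$ on each prefix of the order~\eqref{e:order},
with weights replaced by processing times. This decomposition is a standard tool
for weighted completion times; see, for example, \cite{GQSSW}.

Fix $n\le K$, and put
\[
S=\{1,\dots,n\},\qquad N=P(S),\qquad Q=\sum_{k\in S}p_k^2 .
\]
Let $G=[0,\infty)\setminus\bigcup_{k\in S}I_k$ be the set of times outside the
slots of $S$. Define
\[
h(t)=|G\cap[0,t]|,\qquad V(t)=\sum_{k\in S}|I_k\cap[t,\infty)| .
\]
Since the slots are disjoint,
\begin{equation}\label{e:time}
t+V(t)=N+h(t)\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, $x_k=h(x_k)+P(\{i\in S:x_i\le x_k\})$ for $k\in S$. Therefore
\begin{equation}\label{e:opt}
\sum_{k\in S}p_kx_k=\tfrac12N^2+\tfrac12Q+\sum_{k\in S}p_kh(x_k).
\end{equation}

\begin{lemma}\label{l:window}
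We have
\[
\sum_{k\in S}p_kC_k\le\tfrac32N^2+\tfrac12Q
+\sum_{k\in S}p_kh(x_k)+\sum_{k\in S}p_kh(\tau_k).
\]
\end{lemma}

\begin{proof}
Fix $k\in S$. We divide the processing in $[\tau_k,C_k)$ into three parts.

\emph{Premature batches of agents in $S$.} By Observation~\ref{o:window}, each
agent $i$ contributes at most one such batch. It has the same length as $I_i$
and starts earlier, so its part after $\tau_k$ has length at most
$|I_i\cap[\tau_k,\infty)|$. These batches contribute at most $V(\tau_k)$.

\emph{Final batches of agents in $S$.} These contribute at most
$P(\{i\in S:C_i\le C_k\})$.

\emph{Batches of agents outside $S$.} Let $O$ be the set of their agents, and
suppose that $O\neq\emptyset$. Consider the moment at which the last of these
batches is entered, say at time $s$. We have $s\le\tau_k$ by
Observation~\ref{o:window}, and $s<x_k$ by Lemma~\ref{l:overtake}. At this
moment every agent of $O$ is queued or in process. Let $b$ be the largest index
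in the queue. Then $b>n$, and $H_b(s)$ contains $O$ and all known agents of $S$.
Since $b$ is admissible,
\[
P(O)\le s-P(\{i\in S:a_i\le s\})\le h(s)\le h(x_k).
\]
The middle inequality holds because a slot that meets $[0,s]$ belongs to an
agent known at time $s$.

Adding the three parts to $\tau_k$ and applying~\eqref{e:time}, we obtain
\[
C_k\le N+h(\tau_k)+P(\{i\in S:C_i\le C_k\})+h(x_k).
\]
Multiply by $p_k$ and sum over $S$. The third term contributes
$\frac12(N^2+Q)$, and the lemma follows.
\end{proof}

It remains to bound the last sum in Lemma~\ref{l:window}. Define
\[
D(t)=\{k\in S:x_k\le t<\tau_k\}.
\]
These agents are already finished in $\pi$, while their final batches in
$\sigma$ have not yet been entered. The next lemma shows that AQ can keep them
out only if $\pi$ still has a comparable amount of work to do.

\begin{lemma}\label{l:late}
For every $t\in G$,
\begin{equation}\label{e:late}
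P(D(t))\le V(t)+\sum_{k\in D(t)}\bigl(p_k-(\tau_k-t)\bigr)^+
+\sum_{j\in D(t)}\bigl(p_j-(h(t)-h(x_j))\bigr)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Assume that $D=D(t)$ is nonempty, and let $k=\min D$. Choose $\varepsilon>0$ so
that $(\tau_k-\varepsilon,\tau_k)$ lies after $t$ and contains no decision
point. In this interval $k$ is ready, by Observation~\ref{o:premature}. It is
not queued, because it is appended at $\tau_k$ and an agent removed in Step~2
cannot be appended at the same decision point. Hence $k$ is inadmissible. The
set $H_k(\cdot)$ has a constant value $H$ on the interval, so
\begin{equation}\label{e:H}
P(H)\ge\tau_k .
\end{equation}

We claim that $H\cap D=\{k\}$. By the choice of $k$, any other member would be
an agent $b>k$ in process just before $\tau_k$. Since $x_b\le t$, that batch
would be final by Observation~\ref{o:premature}. Lemma~\ref{l:overtake} would
then give $\tau_b<x_k\le t$, contrary to $b\in D$. This proves the claim.

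\medskip\noindent\textbf{Case 1:} $H\subseteq S$.
By the claim, $P(H)+P(D)-p_k\le N$. Together with~\eqref{e:time}
and~\eqref{e:H}, this gives $P(D)\le V(t)+p_k-(\tau_k-t)$, which
implies~\eqref{e:late}.

\medskip\noindent\textbf{Case 2:} $H$ contains an agent $b>n$.
This agent is in process just before $\tau_k$, and it is the only member of
$H\setminus S$. Let $s$ be the entry time of its batch. By
Lemma~\ref{l:overtake}, $s<x_k\le t$. Since $b$ was admissible at time $s$,
\[
p_b+P(\{i\in S:a_i\le s\})\le s .
\]
Hence~\eqref{e:H} shows that the set $H'=\{i\in H\cap S:a_i>s\}$ satisfies
\begin{equation}\label{e:Hprime}
P(H')\ge\tau_k-s .
\end{equation}

Every $j\in D$ has $\tau_j>t>s$, so its final batch starts after the batch of
$b$. Lemma~\ref{l:overtake} gives $x_j>s$. Thus all slots of $H'\cup D$ lie in
$[s,\infty)$, except possibly the slot of one agent $j\in D$ with $s\in I_j$.
Put $e=p_j$ if such an agent exists, and $e=0$ otherwise. Since
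$H'\cap D\subseteq\{k\}$, identity~\eqref{e:time} yields
\[
P(H')+P(D)-p_k\le V(s)+e=V(t)+(t-s)-(h(t)-h(s))+e .
\]
Substituting~\eqref{e:Hprime}, we obtain
\[
P(D)\le V(t)+\bigl(p_k-(\tau_k-t)\bigr)+\bigl(e-(h(t)-h(s))\bigr).
\]
If $e=0$, the last term is nonpositive. Otherwise $[s,x_j)\subseteq I_j$, so
$h(s)=h(x_j)$. In both situations~\eqref{e:late} follows.
\end{proof}

\begin{lemma}\label{l:gaps}
We have $\sum_{k\in S}p_kh(\tau_k)\le2\sum_{k\in S}p_kh(x_k)+Q$.
\end{lemma}

\begin{proof}
By the definition of $D(t)$,
\[
\sum_{k\in S}p_kh(\tau_k)\le\sum_{k\in S}p_kh(x_k)+\int_GP(D(t))\,dt .
\]
We integrate~\eqref{e:late} over $G$. For $t\in G$ we have
$V(t)=P(\{k\in S:x_k>t\})$, so
\[
\int_GV(t)\,dt=\sum_{k\in S}p_kh(x_k).
\]
Agent $k$ appears in the first sum of~\eqref{e:late} only when $t<\tau_k$, so it
contributes at most $p_k^2/2$. Agent $j$ appears in the second sum only when
$t\ge x_j$. Since $h$ has slope $1$ on $G$ and is constant on each slot of $S$,
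it contributes at most $\int_0^\infty(p_j-z)^+dz=p_j^2/2$. The two sums together
contribute at most $Q$.
\end{proof}

\begin{theorem}\label{t:main}
For the problem of Section~2.1, Algorithm AQ is $3$-competitive for any number
of agents and any positive weights.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:window} and~\ref{l:gaps} and identity~\eqref{e:opt}, every
$n\le K$ satisfies
\[
\sum_{k\le n}p_kC_k\le\tfrac32N^2+\tfrac32Q+3\sum_{k\le n}p_kh(x_k)
=3\sum_{k\le n}p_kx_k .
\]
Let $\lambda_n=w_n/p_n-w_{n+1}/p_{n+1}$ for $n<K$, and let $\lambda_K=w_K/p_K$.
These numbers are nonnegative, and $p_k\sum_{n\ge k}\lambda_n=w_k$. Multiplying
the inequality for $n$ by $\lambda_n$ and summing gives $Z(\sigma)\le3Z(\pi)$.
\end{proof}

For the matching lower bound, the adversary keeps every agent unfinished until a
fixed time, as in the nonclairvoyant lower bound of Motwani, Phillips and
Torng~\cite{MPT}. Here it can also make all earlier work useless.

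\begin{theorem}\label{t:lower}
For every $m\ge1$, no deterministic online algorithm on $m$ identical unbounded
batch machines has a competitive ratio below $3$ when the number of agents is
arbitrary. This holds even if all weights and processing times equal $1$ and
every agent has a job at time $0$.
\end{theorem}

\begin{proof}
Fix a positive integer $q$, and take $mq$ agents with one job each at time $0$.
Whenever the algorithm starts a batch at a time $s<q$, release a new job of the
same agent at time $\lfloor s\rfloor+1$.

Every final batch then starts at or after time $q$. The $l$-th final batch on a
machine ends no earlier than $q+l$. Hence
\[
Z(\sigma)\ge m\sum_{l=1}^q(q+l)=\frac{mq(3q+1)}2 .
\]

Let $l\in\{1,\dots,q\}$. An agent with $r_k>l$ had a batch started in $[l,q)$,
and there are at most $m(q-l)$ such batches. So at least $ml$ agents have
$r_k\le l$. Sort the agents by $r_k$ and divide them into $q$ groups of $m$. An
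offline schedule can process group $l$ in $[l,l+1)$, with one batch per agent.
Therefore
\[
Z(\pi)\le m\sum_{l=1}^q(l+1)=\frac{mq(q+3)}2 .
\]
The ratio is at least $(3q+1)/(q+3)$, which tends to $3$ as $q\to\infty$.
\end{proof}

\section{Multi-machine environments}

In this section, $\sigma$ denotes the schedule of the algorithm under
discussion. The symbols $\pi$, $C_k$ and $x_k$ are used as before.

\subsection{Parallel batch machines with known families}

Consider $m$ identical unbounded batch machines. Each agent owns one or more
\textbf{families}. A batch contains jobs of a single family $f$ and takes time
$p_f>0$. We assume that the agents, weights, families and processing times are
known at time $0$, and that every family receives at least one job. The number
of jobs and their release dates are unknown. Readiness and the last release date
$r_f$ are defined for families as they were for agents.

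A \textbf{base schedule} processes one batch of each family and ignores release
dates. Fix a base schedule $\beta$ that minimizes $Z$. Let $y_f$ be the
completion time of family $f$ in $\beta$, and let $Y_k$ be the makespan of agent
$k$ in $\beta$.

\medskip\noindent\textbf{Algorithm PAQ.}
Assign each family to its machine in $\beta$, and keep one queue per machine.
From time $y_f$ on, append $f$ to its queue whenever it is ready and not queued.
An idle machine removes the first family from its queue and processes all
released, unstarted jobs of that family as one batch.

\begin{lemma}\label{l:paq}
For every agent $k$, PAQ satisfies $C_k\le2\max\{x_k,Y_k\}$.
\end{lemma}

\begin{proof}
Let $f$ be a family of agent $k$. Every batch of $f$ except the last starts
before $r_f$, and so ends before $r_f+p_f\le x_k$. Hence $f$ is appended for the
last time at some $\tau\le\max\{x_k,y_f\}\le\max\{x_k,Y_k\}$.

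At that moment, the families queued or in process on its machine are distinct.
Schedule $\beta$ completes all of them on this machine by time $\tau$, so their
processing times sum to at most $\tau$. Thus $f$ is finished by time $2\tau$.
\end{proof}

\begin{lemma}\label{l:merge}
We have $\sum_kw_k\max\{x_k,Y_k\}\le\frac32Z(\pi)$.
\end{lemma}

\begin{proof}
Keeping only the last batch of each family in $\pi$ gives a base schedule $\pi'$
with makespans $x_k$. Let $A=\{k:Y_k>x_k\}$, and put
\[
u=\sum_{k\in A}w_kx_k+\sum_{k\notin A}w_kY_k,\qquad
\delta=\sum_{k\in A}w_k(Y_k-x_k).
\]
Then $u+\delta=Z(\beta)\le Z(\pi')=Z(\pi)$.

Now form a third base schedule. Take the batches of the agents in $A$ from
$\pi'$, and all other batches from $\beta$. Each batch keeps its machine, and
each machine runs its batches without idle time in order of their original
completion times. On any machine, each of the two schedules contributes at most
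$d$ units of work with original completion time at most $d$. Hence no completion
time more than doubles, and the new schedule has value at most $2u$.

By the optimality of $\beta$, we have $u+\delta\le2u$, that is, $\delta\le u$.
Consequently $2\delta\le u+\delta\le Z(\pi)$. The sum in the lemma equals
$Z(\pi)+\delta$, which completes the proof.
\end{proof}

Lemmas~\ref{l:paq} and~\ref{l:merge} give $Z(\sigma)\le3Z(\pi)$. The instances
of Theorem~\ref{t:lower} satisfy the assumptions of this subsection, so we
obtain the following result.

\begin{theorem}\label{t:parallel}
On $m$ identical unbounded batch machines with known, nonempty families, PAQ is
$3$-competitive. For every $m$, this is the best possible deterministic ratio
when the number of agents is arbitrary.
\end{theorem}

\subsection{General environments}

We now allow arbitrary jobs and assume no advance information. The weight of an
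agent is revealed with its first job. We require that every job takes positive
time and that the machine environment has two properties.
\begin{enumerate}[label=(E\arabic*)]
\item From a feasible schedule one can obtain a feasible schedule for any subset
of its jobs without increasing their completion times.
\item Feasible schedules for disjoint sets of jobs may be delayed and executed
one after another.
\end{enumerate}
These properties hold for identical, uniform and unrelated machines, and for
open, flow and job shops. They also hold for batch machines of any capacity and
for machines with sequence-independent setup times.

The next algorithm uses the geometric phases of~\cite{HSSW}, with a
prize-collecting subproblem of the kind used in~\cite{HJ,BKL}. The additional
task here is to account for agents that are selected and later return.

\medskip\noindent\textbf{Algorithm GP.}
At each time $t=2^i$ with $i\in\mathbb Z$, call an agent \emph{active} if it has
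released, unprocessed jobs. Select a set $X$ of active agents, together with a
feasible schedule within $[0,t]$ of all their released, unprocessed jobs. This
schedule must respect the original release dates. Make the choice that maximizes
\[
\sum_{k\in X}w_k\bigl(\tfrac32t-c_k\bigr),
\]
where $c_k$ is the makespan of agent $k$ in the selected schedule. Execute that
schedule, delayed by $t$, in $[t,2t]$.

\medskip
For all sufficiently small $t$, no job fits and the phase is empty. Once
$t\ge\max_kx_k$, every phase with an active agent finishes at least one agent.
Thus GP is well defined and terminates.

\begin{theorem}\label{t:general}
In every environment that satisfies (E1) and (E2) and has positive job
durations, GP is $5$-competitive for $\sum_kw_kC_{\max}^k$.
\end{theorem}

\begin{proof}
Let $g_k$ be the sum of $\frac32t-c_k$ over the phases that select $k$. Let
$g_k^*$ be the sum of $\frac32t-x_k$ over the phases $t\ge x_k$ in which $k$ is
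active. By (E1), at phase $t$ the algorithm could select the active agents with
$x_k\le t$ and schedule them as in $\pi$. Hence
$\sum_kw_kg_k\ge\sum_kw_kg_k^*$, and it suffices to prove
\begin{equation}\label{e:agent}
C_k+g_k-g_k^*\le5x_k\qquad\text{for every agent }k .
\end{equation}

Let $T$ be the phase time with $x_k\le T<2x_k$. Suppose that $k$ is selected
before $T$ at times $t_1<\dots<t_l$, and put $t_0=0$. For $j\ge2$, the jobs
scheduled at $t_j$ were released after $t_{j-1}$. So $c_k\ge t_{j-1}$ in phase
$t_j$ for every $j$, and these phases contribute to $g_k$ at most
\[
\sum_{j=1}^l\bigl(\tfrac32t_j-t_{j-1}\bigr)
=t_l+\tfrac12\sum_{j=1}^lt_j\le2t_l\le T .
\]
Note that all jobs of $k$ are released by time $T$.

\medskip\noindent\textbf{Case 1:} $k$ is not active at $T$.
Then $C_k\le T$, and the left side of~\eqref{e:agent} is at most $2T<4x_k$.

\medskip\noindent\textbf{Case 2:} $k$ is active at $T$.
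It stays active until it is selected for the last time, say at $2^qT$ with
$q\ge0$. Its completion time and its gain in that phase sum to $\frac52\,2^qT$.
Also, $g_k^*=\frac32(2^{q+1}-1)T-(q+1)x_k$. Therefore
\[
C_k+g_k-g_k^*\le\bigl(\tfrac52-2^{q-1}\bigr)T+(q+1)x_k .
\]
The right side is $2T+x_k<5x_k$ for $q=0$, and $\frac32T+2x_k<5x_k$ for $q=1$.
For $q\ge1$, increasing $q$ by one changes it by $x_k-2^{q-1}T\le0$. This
proves~\eqref{e:agent}.
\end{proof}

\section{Conclusions}

For the weighted sum of arbitrarily many agents' makespans, the optimal
deterministic ratio is $3$ on an unbounded batch machine with incompatible
agents and agent-dependent processing times. The same value is optimal on
parallel batch machines with known, nonempty families. For the whole class of
environments satisfying (E1) and (E2), we have shown only that the best
deterministic ratio lies between $3$ and $5$.

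We have not proved the ratio $3$ when jobs of one agent may have different,
previously unknown processing times, or when new agents appear online on several
machines. Our lower bound relies on batching, so it also does not determine the
optimal ratio for many agents on the ordinary single machine of~\cite{LZL}.

\end{document}
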